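# Exact neural interpolation with optimal uniform error and fewer neurons than data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct single-hidden layer networks that exactly interpolate $n+1$ arbitrary distinct data in $[0,1]^d$ and also approximate the sampled function with the best order that the data allow. Let $h$ be the fill distance of the nodes, assumed small. For every continuous nondecreasing sigmoidal activation function, $n+1-ch^{-d}$ neurons give a uniform error of the order of the modulus of continuity at $h$. For smooth activation functions, the same holds with the moduli of smoothness of all orders. For the logistic function this number of neurons is sharp, apart from the value of $c$. If the nodes are well separated, $(\frac12+\delta)(n+1)$ neurons suffice. If the activation function is discontinuous, exact interpolants with $n+1$ neurons can still be made to converge uniformly in every dimension.

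*Keywords:* Neural networks; Exact interpolation; Scattered data; Uniform approximation

## 1. Introduction

Let $S=\{\mathbf x_0,\dots,\mathbf x_n\}$ be a set of distinct nodes in $I=[0,1]^d$, and consider the real data

$$(\mathbf x_0,f_0),(\mathbf x_1,f_1),\dots,(\mathbf x_n,f_n). \tag{1}$$

Throughout, $\sigma$ is a nondecreasing function with limits $0$ at $-\infty$ and $1$ at $+\infty$. Two examples are the logistic function $s(t)=1/(1+e^{-t})$ and the step function $H$, the indicator of $(0,\infty)$. The networks with at most $k$ neurons form the set

$$\mathcal N^d_k=\Big\{\sum_{j=1}^k c_j\sigma(\mathbf w_j\cdot\mathbf x+b_j):\ \mathbf w_j\in R^d,\ c_j,b_j\in R\Big\}.$$

A constant counts as one neuron. A network $N$ is an *exact interpolant* of (1) if $N(\mathbf x_i)=f_i$ for all $i$. We write

- $\|\cdot\|$ for the supremum norm on $I$,
- $h=\max_{\mathbf x\in I}\min_i|\mathbf x-\mathbf x_i|$ for the fill distance of $S$,
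- $\omega_r(f,h)$ for the $r$th modulus of smoothness, that is, the largest absolute value of an $r$th difference of $f$ in $I$ with step of length at most $h$.

For $0<\gamma\le1$, we call $S$ *$\gamma$-separated* if its points are at mutual distances at least $\gamma(n+1)^{-1/d}$.

Llanas and Sainz [11] give a closed formula for networks in $\mathcal N^d_{n+1}$, the ai-nets, that interpolate (1) to any precision and lie close to exact interpolants. They prove uniform convergence for $d=1$, equispaced nodes and the logistic function. For $d\ge2$ an ai-net depends on a single linear form, so, as they point out, it is in general a poor approximant.

Other related results are of four kinds.

- *Interpolation with fewer neurons.* Sontag [17] interpolates $2n+1$ data to any precision with $n+1$ neurons, if $\sigma$ is continuous and has a nonzero derivative somewhere. For nodes in general position, or generic nodes, $O(n/d)$ neurons suffice in the settings of Baum [1], Bubeck et al. [2] and Madden and Thrampoulidis [12]. These results do not estimate the uniform error between the nodes.
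- *Approximation without interpolation.* The order $m^{-r/d}$ with $m$ neurons, for functions of smoothness $r$, is due to Mhaskar [14] for smooth activation functions. See [13,22] for the step function and [7,10] for recent results.
- *Interpolation operators.* Costarelli [4] and Qian and Yu [16] obtain rates for equispaced nodes in one variable and special activation functions. The multivariate versions [5,20] work on grids and use products of activations or further layers.
- *Near-best interpolants.* Cao, Lin and Xu [3] show that sufficiently wide networks can be exact interpolants and near-best approximants at once.

No method based on the data (1) can guarantee an error of smaller order than $\omega_r(f,h)$ (Section 6). This leads to the following question.

**Problem.** *How many neurons are needed to interpolate (1) exactly with uniform error $O(\omega_r(f,h))$?*

The classical device of approximating first and then interpolating the residuals, applied to [14] and [11], gives $n+1+O(h^{-d})$ neurons. We prove that $n+1-ch^{-d}$ neurons suffice (Theorem 4). For the logistic function, $n+1-Ch^{-d}$ can be necessary (Corollary 1). Thus the networks of [11] can be replaced by smaller ones that are exact and have the optimal order of error in every dimension. We know of no earlier result of this kind for scattered nodes with $d\ge2$, even with $n+1$ neurons. Unlike those of [11], our inner weights depend on the values $f_i$.

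Section 2 studies networks in which one neuron serves two nodes. Sections 3 and 4 use them to obtain uniformly bounded interpolants with few neurons, in one and in several variables. Section 5 spends part of the neurons saved on approximation and contains the main theorem. Section 6 proves the lower bounds, Section 7 treats discontinuous activation functions, and Section 8 gives the conclusions.

In Sections 2–5, $\sigma$ is assumed to be continuous.

## 2. Existence of exact paired interpolants

The ideas of fitting two increments of equal sign with one neuron, and of forcing equal signs by adding an increasing function, are due to Sontag [17]. We need versions that are exact and that control the network on the whole line.

Let $t_0<\dots<t_n$ be nodes with values $y_0,\dots,y_n$. Define the *gaps* $G_i=(t_{i-1},t_i)$ and the increments $\Delta y_i=y_i-y_{i-1}$. A *pairing* is a set $P\subset\{1,\dots,n-1\}$, with no two consecutive elements, such that

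$$\Delta y_i\,\Delta y_{i+1}>0\quad(i\in P).$$

Let $0=i_0<\dots<i_k=n$ be the indices outside $P$, so that $k=n-|P|$. The $j$th *block* is $[t_{i_{j-1}},t_{i_j}]$. There are two cases.

- The block contains one gap. Then $\tau_j$ denotes its midpoint, and $\beta_j=0$.
- The block is *double*: it has an interior node $t_i$, $i\in P$. Then $\tau_j=t_i$, and $\beta_j$ is a solution of $\sigma(\beta_j)=\Delta y_i/(\Delta y_i+\Delta y_{i+1})$.

Consider the following element of $\mathcal N^1_{n+1-|P|}$:

$$N_a(t,A)=y_0+\sum_{j=1}^k(y_{i_j}-y_{i_{j-1}})\,\sigma\big(A(t-\tau_j)+\beta_j\big). \tag{2}$$

**Theorem 1.** *Let $P$ be a pairing and $\varepsilon>0$. There is $N_e\in\mathcal N^1_{n+1-|P|}$ such that*

1. *$N_e(t_i)=y_i$ for all $i$;*
2. *on each block, $N_e$ is within $\varepsilon$ of the interval spanned by the two end values;*
3. *$N_e$ is within $\varepsilon$ of $y_0$ on $(-\infty,t_0]$ and of $y_n$ on $[t_n,\infty)$.*

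*For large $A$, the network (2) has properties 2 and 3 and interpolation error less than $\varepsilon$.*

**Proof.** Put

$$N(t)=z_0+\sum_{j=1}^k(z_j-z_{j-1})\,\sigma\big(A(t-\tau_j)+b_j\big).$$

Here $|z_j-y_{i_j}|\le\eta$, with $|b_j|\le b^*$ for double blocks and $b_j=0$ for the others. These $n+1$ parameters range over a box.

Each $\tau_j$ is interior to its block. Hence, as $A\to\infty$, uniformly in $t$ and in the parameters,

$$N(t)=z_{j-1}+(z_j-z_{j-1})\,\sigma\big(A(t-\tau_j)+b_j\big)+o(1)$$

on the $j$th block. Likewise $N=z_0+o(1)$ and $N=z_k+o(1)$ on the two rays. This gives properties 2 and 3 if $\eta<\varepsilon/2$. Moreover,

$$N(t_{i_j})=z_j+o(1),\qquad N(\tau_j)=z_{j-1}+(z_j-z_{j-1})\sigma(b_j)+o(1),$$

and the assertions about (2) follow.

For $i\in P$, the value $y_i$ lies strictly between $y_{i-1}$ and $y_{i+1}$. Choose $\eta$ small, $b^*$ large, and then $A$ large. Then $N(t_{i_j})-y_{i_j}$ has opposite signs on the two faces $z_j=y_{i_j}\pm\eta$. For a double block with $\tau_j=t_i$, the difference $N(t_i)-y_i$ has opposite signs on the faces $b_j=\pm b^*$.

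The Poincaré–Miranda theorem [9] states that a continuous map from a box in $R^{n+1}$ to $R^{n+1}$ has a zero if each component has opposite signs on the corresponding pair of faces. Such a zero defines $N_e$. □

**Lemma 1.** *Let $|f_i|\le1$, and let $u\in\mathcal N^1_M$ be nondecreasing with $\sup u-\inf u\le V$. Let $P$ be a pairing for the values $y_i=f_i+u(t_i)$, and let $\Lambda>0$. Then the data $(t_i,f_i)$ have an exact interpolant $N$ with at most*

$$n+1-|P|+M+2V/\Lambda$$

*neurons and with $|N|\le2+2\Lambda$ on $R$.*

**Proof.** For each integer $j\ge1$ with $\inf u+j\Lambda<\sup u$, choose a point at which $u=\inf u+j\Lambda$. If it is not already a node, add it as a node with datum $f=0$. Now $u$ varies by at most $\Lambda$ on each gap and on each of the two rays.

At most $V/\Lambda$ nodes have been added. Each splits at most one gap, and so destroys at most one element of $P$. Apply Theorem 1, with $\varepsilon=1$, to the enlarged set of values $y$ and the remaining pairing. Put $N=N_e-u$. This network has the stated size. The bound follows from properties 2 and 3, because $u$ varies by at most $2\Lambda$ on a block. □

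## 3. Unidimensional bounded interpolants

To use Lemma 1 we need a small network that increases by a fixed amount on many gaps. For a nondecreasing function $v$, we denote its Stieltjes measure by $dv$.

**Lemma 2.** *For each $\delta\in(0,1)$ there is $B_0=B_0(\delta,\sigma)$ with the following property. Let $B\ge B_0$ and let $W$ be an interval of length $\ell$. Let $F_1,\dots,F_k\subset W$ be Borel sets of diameter at most $\ell/B$ and Lebesgue measure at least $\ell/(2B)$. Then there is a sum $v$ of $\lceil\delta B\rceil$ functions $\sigma(wt+b)$, $w>0$, such that $dv(F_i)\ge\delta/16$ for at least $(1-\delta)k$ indices $i$.*

**Proof.** We may assume that $W$ is centred at $0$. Let $Z$ be a random variable with distribution function $\sigma$, and fix $a>0$ with $\Pr(|Z|\le a)\ge\frac12$. The function $t\mapsto\sigma(2a(t-\tau)/\ell)$ is the distribution function of $\tau+\ell Z/(2a)$.

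Take $\tau$ uniformly distributed in $[-\ell,\ell]$. When $|Z|\le a$, the set $F_i-\ell Z/(2a)$ lies in $[-\ell,\ell]$. So the expected mass that this neuron gives to $F_i$ is at least $|F_i|/(4\ell)\ge1/(8B)$. The mass never exceeds

$$\eta=\sup_t\big(\sigma(t+2a/B)-\sigma(t)\big).$$

Let $v$ be the sum of $\lceil\delta B\rceil$ independent such neurons. Then $dv(F_i)$ has mean $\mu\ge\delta/8$ and variance at most $\eta\mu$. By Chebyshev's inequality,

$$\Pr\big(dv(F_i)<\delta/16\big)\le4\eta/\mu\le32\eta/\delta .$$

Since $\sigma$ is uniformly continuous, this is at most $\delta$ for large $B$. The expected number of failing indices is then at most $\delta k$. □

In part (a) below, nothing is assumed about most of the nodes. They may cluster at arbitrarily many scales.

**Theorem 2.** *Let $|f_i|\le1$, $\rho>0$, and suppose that $t_0<\dots<t_n$ lie in an interval of length $K\rho$.*

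*(a) Let $0<\kappa\le1$ and $K\ge K_0(\kappa,\sigma)$. Suppose that at least $\kappa K$ nodes are at mutual distances at least $\rho$. Then there is an exact interpolant $N$ with at most $n+1-\kappa^2K/1280$ neurons and $|N|\le C(\kappa,\sigma)$ on $R$.*

*(b) Let $0<\delta<1$, $\beta\ge1$, $K=\beta(n+1)$ and $n\ge n_0(\delta,\beta,\sigma)$. Suppose that at most $\delta(n+1)$ gaps are shorter than $\rho$. Then there is an exact interpolant $N$ with at most $(\frac12+5\delta)(n+1)$ neurons and $|N|\le2+192\beta/\delta$ on $R$.*

**Proof.** (a) Put $\delta=\kappa/640$. Fix an integer $B\ge\max(B_0(\delta,\sigma),1/\delta)$, and let $K_0=4B$.

*Choice of the scales.* The *windows* of level $0$ are the intervals $[jB\rho,(j+1)B\rho)$, $j\in Z$. Each window is divided into $B$ equal half-open windows of the next level, its *children*. A window is *occupied* if it contains a node. It is *rich* if at least $\kappa B/2$ of its children are occupied.

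At least $\kappa K$ windows of level 1 are occupied, and at most $K/B+2$ windows of level 0 are. If $\nu$ windows of level 0 are rich, then

$$\kappa K\le\nu B+(K/B+2)\kappa B/2 .$$

As $K\ge4B$, this gives

$$\nu B\ge\kappa K/4. \tag{3}$$

In particular $\nu\ge1$, and so $\kappa\nu B\ge640$.

Very short windows contain at most one node and are not rich. Hence, within each rich window of level 0, we can choose a rich window $W$ of least length. No child of $W$ is rich. So in each occupied child, the unoccupied children fill at least half of the length.

Apply Lemma 2 to $W$, with one set $F_i$ for each occupied child, namely the union of its unoccupied children. We obtain a network $v_W$ such that at least $\kappa B/4$ occupied children of $W$ contain a node-free interval of $dv_W$-mass at least $\delta/(16B)$. Let $v$ be the sum of the $\nu$ networks $v_W$.

*Choice of the pairing.* Call a component of $R\setminus\{t_0,\dots,t_n\}$ *heavy* if its $dv$-mass is at least $\delta/(16B)$. We have found at least $\kappa\nu B/4$ disjoint intervals, each of which meets a heavy component and contains a node. Each of them therefore contains an endpoint of that component. Thus there are at least $\kappa\nu B/8$ heavy components.

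Discard the two rays and $G_n$. After changing the sign of all the data if necessary, at least half of the remaining heavy gaps $G_i$ satisfy $\Delta f_{i+1}\ge0$. Among these indices $i$, let $P$ consist of those with the more frequent parity. Then

$$p=|P|\ge\frac14\Big(\frac{\kappa\nu B}{8}-3\Big)\ge\frac{\kappa\nu B}{40}\ge16. \tag{4}$$

The support of $d\sigma$ contains two distinct points. An increasing affine map can send the midpoints of any two gaps to these points. So one nondecreasing neuron can have a positive increment on any two given gaps. Let $v'$ be a sum of $\lceil p/2\rceil$ such neurons, with outer weights 1, such that $dv'(G_{i+1})>0$ for all $i\in P$. Define

$$u=\frac{48B}{\delta}\,v+v',\qquad y_i=f_i+u(t_i).$$

For $i\in P$ we have $\Delta y_i\ge-2+3>0$ and $\Delta y_{i+1}>0$. Hence $P$ is a pairing.

*Number of neurons.* By (4), $v$ has at most $2\delta\nu B\le p/8$ neurons, and $v'$ has at most $5p/8$. So we may take $M\le3p/4$ and $V=36Bp/\delta$ in Lemma 1. With $\Lambda=576B/\delta$ we have $2V/\Lambda=p/8$. The interpolant therefore has at most $n+1-p/8$ neurons and is bounded by $2+2\Lambda$. Finally, (3) and (4) give $p/8\ge\kappa^2K/1280$.

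(b) Put $\delta'=\delta/\beta$. Apply Lemma 2 with $\delta'$ and $B=K$, taking one open subinterval of length $\rho$ in each gap of length at least $\rho$. We obtain $v$ with $M=\lceil\delta(n+1)\rceil$ neurons such that $dv(G_i)\ge\delta'/16$, except for at most $2\delta(n+1)$ gaps.

Let $u=48v/\delta'$. On the nonexceptional gaps, the values $f_i+u(t_i)$ have positive increments. So the odd indices $i\le n-1$ for which $G_i$ and $G_{i+1}$ are nonexceptional form a pairing, and

$$|P|\ge(n-1)/2-2\delta(n+1).$$

Lemma 1, with $V=48M/\delta'$ and $\Lambda=96/\delta'$, gives the stated bound on $|N|$ and at most $(\frac12+4\delta)(n+1)+3$ neurons. □

## 4. Multidimensional bounded interpolants

As in [11], we project the nodes on a line. Here the projection must also keep many nodes apart. We use the standard energy argument for random projections (cf. [8]).

**Lemma 3.** *There is $a_d\in(0,1]$ with the following property. Let $0<q\le\sqrt d$ and $0<\delta<1$, and let the points of $Y\subset S$ be at mutual distances at least $q$. Then there is a unit vector $\mathbf w$ for which the numbers $\mathbf w\cdot\mathbf x_i$ are distinct and all but at most $\delta|Y|$ points $\mathbf y\in Y$ satisfy*

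$$|\mathbf w\cdot(\mathbf y-\mathbf y')|\ge a_d\,\delta q^d\quad\text{for all }\mathbf y'\in Y\setminus\{\mathbf y\}.$$

**Proof.** The case $d=1$ is immediate. Let $d\ge2$, and let $\mathbf w$ be uniformly distributed on the unit sphere. The projections are almost surely distinct, and $\Pr(|\mathbf w\cdot\mathbf z|<\rho)\le C_d\rho/|\mathbf z|$.

The open balls of radius $q/2$ about the points of $Y$ are disjoint. On the ball about $\mathbf y'\ne\mathbf y$ we have $|\mathbf y-\mathbf z|\le\frac32|\mathbf y-\mathbf y'|$. Hence

$$\sum_{\mathbf y'\ne\mathbf y}\frac1{|\mathbf y-\mathbf y'|}\le C_d'q^{-d}\int_{|\mathbf z|\le2\sqrt d}\frac{d\mathbf z}{|\mathbf z|}=C_d''q^{-d}.$$

The expected number of failing points is thus at most $C_dC_d''a_d\delta|Y|$. It suffices to take $a_d$ small. □

**Theorem 3.** *(a) There is $c_1=c_1(d)>0$ such that, if $h\le h_0(d,\sigma)$, then (1) has an exact interpolant $N$ with at most $n+1-c_1h^{-d}$ neurons and*

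$$\sup_{R^d}|N|\le C(d,\sigma)\max_i|f_i|.$$

*(b) If $S$ is $\gamma$-separated, $0<\delta<1$ and $n\ge n_0(d,\sigma,\gamma,\delta)$, then (1) has an exact interpolant $N$ with at most $(\frac12+\delta)(n+1)$ neurons and*

$$\sup_{R^d}|N|\le C(d)\,\gamma^{-d}\delta^{-2}\max_i|f_i|.$$

**Proof.** We may assume that $\max|f_i|=1$. In both cases we interpolate the data $(\mathbf w\cdot\mathbf x_i,f_i)$, whose nodes lie in an interval of length $\sqrt d$, and then substitute $t=\mathbf w\cdot\mathbf x$.

(a) Let $Y$ be a maximal subset of $S$ with mutual distances at least $h$. The balls of radius $2h$ about its points cover $I$, so $|Y|\ge(4h)^{-d}$. Lemma 3 with $q=h$ and $\delta=\frac12$ gives the hypothesis of Theorem 2(a), with

$$\rho=a_dh^d/2,\qquad K=\sqrt d/\rho,\qquad\kappa=a_d/(4^{d+1}\sqrt d).$$

(b) Apply Lemma 3 with $Y=S$, $q=\gamma(n+1)^{-1/d}$ and $\delta/5$ in place of $\delta$. At most $\delta(n+1)/5$ gaps are shorter than $\rho=a_d\delta q^d/5$. Now use Theorem 2(b) with $\delta/5$ and $\beta=5\sqrt d/(a_d\delta\gamma^d)$. □

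## 5. Uniform approximation by means of exact interpolants

We call an integer $r\ge1$ *admissible* if $r=1$, or if $\sigma$ is infinitely differentiable and not a polynomial on some open interval. For the logistic function every $r$ is admissible. For a bounded function $f$ on $I$, put

$$E_m(f)=\inf\{\|f-g\|:\ g\in\mathcal N^d_m\}.$$

We use the inequality $\omega_r(f,\lambda h)\le(1+\lambda)^r\omega_r(f,h)$ and the following known facts.

- *Whitney's inequality* [6]. On a cube of side $\ell$, a continuous $f$ is within $C(d,r)\,\omega_r(f,\ell)$ of a polynomial of total degree less than $r$.
- *Jackson's inequality* [18, Chapter 5]. If $k\ge r$, a continuous $f$ on $I$ is within $C(d,r)\,\omega_r(f,1/k)$ of a polynomial of degree at most $k$ in each variable.
- *Approximation by steps* [13, Corollary 2, with $k=0$, $s=1$, $p=\infty$]. On an open ball $\Omega\subset R^d$, a Lipschitz function $\varphi$ is within $C(\Omega)\|\varphi\|_{W^1_\infty(\Omega)}\,m^{-1/d}$, almost everywhere, of a linear combination of $m$ functions $H(\mathbf w\cdot\mathbf x+b)$.

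The next two lemmas put these facts in the form we need. The first is the usual local polynomial reproduction (cf. [21]).

**Lemma 4.** *If $h\le h_0(d,r)$, there is a piecewise polynomial $Q$, depending linearly on the values $f_i$, such that $\|f-Q\|\le C(d,r)\,\omega_r(f,h)$ for every continuous $f$ with $f(\mathbf x_i)=f_i$.*

**Proof.** Fix a finite set in the interior of $I$ on which interpolation by polynomials of total degree less than $r$ is uniquely solvable. For some $\eta>0$, moving each of its points by at most $\eta$ keeps them in $I$ and keeps the interpolation operator well defined and uniformly bounded.

If $h\le\eta$, divide $I$ into equal cubes of side between $h/\eta$ and $2h/\eta$. In each cube take the scaled copy of the fixed set, replace its points by nearest nodes, and interpolate at these nodes. Whitney's inequality gives the bound. □

**Lemma 5.** *If $r$ is admissible and $m\ge m_0(d,r)$, then $E_m(f)\le C(d,r)\,\omega_r(f,m^{-1/d})$ for every continuous $f$ on $I$.*

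**Proof.** For smooth $\sigma$ we follow Mhaskar [14]. There is a point $b$ at which no derivative of $\sigma$ vanishes (see [15, Section 3]). We have

$$\partial_{\mathbf w}^{\alpha}\,\sigma(\mathbf w\cdot\mathbf x+b)\big|_{\mathbf w=0}=\sigma^{(|\alpha|)}(b)\,\mathbf x^\alpha .$$

Replace the derivatives by divided differences on the grid $\eta\{0,\dots,k\}^d$, and let $\eta\to0$. Every polynomial of degree at most $k$ in each variable is then a uniform limit on $I$ of networks with $(k+1)^d$ neurons. Jackson's inequality gives the result.

Now let $r=1$ and let $\sigma$ be merely continuous. Put $\eta=m^{-1/d}$ and $\omega=\omega_1(f,\eta)$. The function

$$\varphi(\mathbf x)=\min_{\mathbf y\in I}\big(f(\mathbf y)+\omega|\mathbf x-\mathbf y|/\eta\big)$$

is $(\omega/\eta)$-Lipschitz on $R^d$, and $\|f-\varphi\|\le\omega$. Fix an open ball $\Omega\supset I$, and approximate $\varphi-\varphi(0)$ by steps. We obtain

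$$G(\mathbf x)=c_0+\sum_{j=1}^{m-1}c_jH(\lambda_j(\mathbf x)),$$

with $\lambda_j$ affine and nonconstant, such that $|\varphi-G|\le C\omega$ almost everywhere in $\Omega$.

Choose $\mathbf e$ parallel to none of the hyperplanes $\lambda_j=0$. By rescaling and using $H(-t)=1-H(t)$ for $t\ne0$, we may assume that $\lambda_j(\mathbf x+\tau\mathbf e)=\lambda_j(\mathbf x)+\tau$. Then

$$g_A(\mathbf x)=c_0+\sum_jc_j\sigma(A\lambda_j(\mathbf x))=\int_R G(\mathbf x-\tau\mathbf e/A)\,d\sigma(\tau).$$

By continuity, $|\varphi-G|\le C\omega$ at every point of $\Omega$ off the hyperplanes. The line of integration meets the hyperplanes in finitely many points, $d\sigma$ has no atoms, and $G$ is bounded. Therefore $\limsup_{A\to\infty}\|\varphi-g_A\|\le C\omega$. □

The main result is the following.

**Theorem 4.** *Let $\sigma$ be a continuous nondecreasing sigmoidal function, let $d\ge1$, and let $r$ be admissible. There are positive constants $c=c(d)$, $h_0=h_0(d,r,\sigma)$ and $C=C(d,r,\sigma)$ such that the following holds.*

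*(a) For any data (1) with $h\le h_0$ and any $\varepsilon>0$, there is an exact interpolant $N$ with at most*

$$n+1-c\,h^{-d}$$

*neurons such that*

$$\|f-N\|\le C\,\omega_r(f,h)+\varepsilon \tag{5}$$

*for every continuous function $f$ on $I$ with $f(\mathbf x_i)=f_i$ $(i=0,\dots,n)$.*

*(b) If $S$ is $\gamma$-separated and $0<\delta<1$, the same holds with at most $(\frac12+\delta)(n+1)$ neurons. In this case $h_0$ and $C$ also depend on $\gamma$ and $\delta$.*

**Proof.** In case (a) put $m=\lfloor c_1h^{-d}/2\rfloor$. In case (b) put $m=\lfloor\delta(n+1)/2\rfloor$. Since $n+1\ge(2h)^{-d}$, in both cases $m$ and $n$ are large when $h$ is small, and $m^{-1/d}=O(h)$.

Take $Q$ from Lemma 4, and choose $g\in\mathcal N^d_m$ with $\|Q-g\|\le E_m(Q)+\varepsilon'$. This choice involves only the data. By Lemmas 4 and 5, every $f$ as in the statement satisfies

$$\|f-g\|\le2\|f-Q\|+E_m(f)+\varepsilon'\le C'\omega_r(f,h)+\varepsilon'.$$

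Let $N_1$ be the interpolant of the residuals $f_i-g(\mathbf x_i)$ given by Theorem 3, with $\delta/2$ in case (b). Then $\|N_1\|\le C''\|f-g\|$.

The network $N=g+N_1$ is an exact interpolant, and it satisfies (5) if $\varepsilon'=\varepsilon/(1+C'')$. It has at most $n+1-c_1h^{-d}/2$ neurons in case (a), and at most $(\frac12+\delta)(n+1)$ in case (b). □

**Notes**

1. For $f\in C^r(I)$ the error is $O(h^r)$. On a regular grid this is $O(n^{-r/d})$, with little more than half a neuron per node.
2. The exact weights come from the Poincaré–Miranda theorem. If an arbitrarily small interpolation error is acceptable, as in [11], one can use the closed formula (2) in Lemma 1. The size and the error bound are unchanged.
3. The direction $\mathbf w$ and the network $v$ of Theorem 2 depend only on the nodes and on $\sigma$. For smooth $\sigma$, the network $g$ can also be made explicit. Take a tensor-product de la Vallée Poussin mean of the Chebyshev expansion of $Q$, and apply the divided differences of Lemma 5.

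## 6. Optimality of the estimates

The order in (5) cannot be improved. Some open ball of radius $h$ centred in $I$ contains no node. Let $f$ be a smooth bump supported in this ball, with its maximum at the centre. The functions $f$ and $-f$ give the same data. So any method has error at least $\|f\|\ge2^{-r}\omega_r(f,h)$ on one of them.

We turn to the number of neurons, for $\sigma=s$. Since $s(-t)=1-s(t)$, a logistic network in one variable can be written as

$$F(t)=c_0+\sum_jc_j\,s(w_j(t-a_j)),\qquad w_j>0 .$$

We call $\max(a_j,1/w_j)$ the *scale* of the $j$th neuron. For $T>0$, let $F_T$ be the sum of the terms $c_j\big(s(w_j(t-a_j))-1\big)$ whose scale is less than $T$.

The next lemma says that in a bounded network, neurons of very different scales act separately, however large the $c_j$ may be. Its first step is a weak form of Turán's power sum inequality [19].

**Lemma 6.** *For each $k$ and $\varepsilon>0$ there is $L>1$ with the following property. Let $F$ have at most $k$ nonconstant neurons, with $|F|\le1$ on $[0,1]$. Let $0<T\le1/L$, and suppose that none of the numbers $a_j$, $1/w_j$ lies in $[T/L,LT]$. Then $|F_T|\le\varepsilon$ on $[T,\infty)$, and the oscillation of $F-F_T$ on $[0,T]$ is at most $\varepsilon$.*

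**Proof.** Put $q=2^k$ and $L=\theta^2$, with $\theta>4$. The constants below depend only on $k$. Write $F=F_-+F_++F_0$, where

- $F_-=F_T$,
- $F_+$ is the sum of the neurons with $1/w_j<T/L$ and $a_j>LT$,
- $F_0$ consists of a constant and the neurons with $1/w_j>LT$.

Take either $T$ or $\theta T$ as the unit of length. In both cases $|F|\le1$ on $[0,4]$. The slopes $w_j$ are now at least $\theta$ in $F_\pm$ and at most $1$ in $F_0$. The centres $a_j$ are less than $1/4$ in $F_-$ and greater than $4$ in $F_+$. Define

$$m_-=\max_{[1/4,\,1/2]}|F_-|,\qquad m_+=\max_{[7/2,\,15/4]}|F_+|,\qquad m_0=\|F_0\|_{C^1[0,4]}.$$

We have $F_-=p/D$, where $D=\prod(1+e^{-w_j(t-a_j)})$ and the product runs over the neurons of $F_-$. For $t\ge1/4$, $D$ lies in $[1,2^k]$. The numerator $p$ is a combination of at most $q$ exponentials $e^{-\mu t}$ with $\mu\ge\theta$.

Thus $\tilde p(t)=e^{\theta t}p(t)$ has only nonpositive exponents. With step $\tau=1/(4q)$, it satisfies a linear recurrence of order $q$ whose characteristic roots lie in $(0,1]$. Hence

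$$|\tilde p(t)|\le2^q\max_{1\le l\le q}|\tilde p(t-l\tau)|.$$

By iteration, $|\tilde p(t)|\le C^t\max_{[1/4,1/2]}|\tilde p|$ for $t\ge1$. It follows that $|F_-(t)|\le2^k(Ce^{-\theta/2})^tm_-$ for $t\ge1$. The same argument applies to $F_+(4-t)$. Therefore

$$|F_-|\le\eta\,m_-\ \text{ on }[1,\infty),\qquad|F_+|\le\eta\,m_+\ \text{ on }(-\infty,3], \tag{6}$$

where $\eta\to0$ as $\theta\to\infty$.

Next, $F_0=p_0/D_0$, where $D_0=\prod(1+e^{w_j(t-a_j)})$ over the neurons of $F_0$, so that $0\le D_0'/D_0\le k$. The numerator $p_0$ solves a monic linear differential equation of order $q$ with constant coefficients and characteristic roots in $[0,k]$. The solutions of all such equations with initial vector of length 1 form a compact subset of $C^1[0,4]$, and none of them vanishes identically on $[1,2]$. Hence $m_0\le C\max_{[1,2]}|F_0|$.

Combining this with (6) and $|F|\le1$, we get

$$m_-\le1+\eta m_++m_0,\qquad m_+\le1+\eta m_-+m_0,\qquad m_0\le C(1+\eta m_-+\eta m_+).$$

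For large $\theta$, all three numbers are therefore at most a constant $C'$.

Return to the original variable. The unit $T$ gives $|F_T|\le C'\eta$ on $[T,\infty)$. The unit $\theta T$ shows that on $[0,T]$ we have $|F_+|\le C'\eta$, and that $F_0$ oscillates there by at most $C'/\theta$. It remains to take $\theta$ large. □

**Theorem 5.** *For every integer $J\ge1$ and every $M\ge1$ there are points $1>\xi_0>\dots>\xi_J>0$ with the following property. Every logistic network $F$ such that*

$$|F|\le M\ \text{ on }[0,1],\qquad(-1)^iF(\xi_i)\ge\tfrac12\quad(i=0,\dots,J)$$

*has at least $J$ nonconstant neurons.*

**Proof.** Take $L$ from Lemma 6 with $k=J$ and $\varepsilon=1/(7M)$. Put $\xi_i=L^{-6J(i+1)}$ for $-1\le i\le J+1$.

Suppose that $F$ has fewer than $J$ nonconstant neurons. There are then fewer than $2J$ numbers $a_j$, $1/w_j$. So each interval $(\xi_i,\xi_{i-1})$, $0\le i\le J+1$, contains an interval $[T_i/L,LT_i]$ free of them.

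For $0\le i\le J$, let $k_i$ be the number of neurons with scale in $(T_{i+1},T_i)$. On $[T_{i+1},T_i]$ write

$$F=(F-F_{T_i})+(F_{T_i}-F_{T_{i+1}})+F_{T_{i+1}}.$$

The middle term is a constant plus $k_i$ neurons. By Lemma 6, applied to $F/M$, the sum of the other two terms oscillates by at most $3M\varepsilon<\frac12$.

For $T\in\{T_i,T_{i+1}\}$, call $(i,T)$ *active* if $(-1)^i(F(\xi_i)-F(T))\ge\frac12$. If $k_i=0$, neither of the two couples is active. If $k_i=1$, the middle term is monotone, and so at most one is active. The number of active couples is therefore at most $\sum k_i<J$.

On the other hand, for $0\le i<J$,

$$(-1)^i\big(F(\xi_i)-F(T_{i+1})\big)+(-1)^{i+1}\big(F(\xi_{i+1})-F(T_{i+1})\big)\ge1 .$$

So one of $(i,T_{i+1})$ and $(i+1,T_{i+1})$ is active. This gives $J$ active couples, a contradiction. □

**Corollary 1.** *Let $\sigma=s$, $d\ge1$, $r\ge1$, $C>0$, $0<\bar h\le1$ and $n>(2\sqrt d/\bar h)^d$. There are $n+1$ nodes with fill distance $h\le\bar h$, and a continuous $f$, such that every exact interpolant $N$ of $f$ with $\|f-N\|\le C\omega_r(f,h)+1$ has at least*

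$$n-(2\sqrt d/\bar h)^d\ \ge\ n-(2\sqrt d)^dh^{-d}$$

*neurons.*

**Proof.** Put $k=\lceil\sqrt d/\bar h\rceil$, $J=n-k^d$ and $M=2+2^rC$. Divide $I$ into $k^d$ equal cubes. Take as nodes their centres and the points $(\xi_i,0,\dots,0)$ from Theorem 5, adding arbitrary nodes if some coincide.

Choose a continuous $f$ with $\|f\|=1$ and $f(\xi_i,0,\dots,0)=(-1)^i$. Then $\|N\|\le M$, and Theorem 5 applies to $N(t,0,\dots,0)$. □

**Notes**

1. With no bound between the nodes, about $J/2$ logistic neurons meet the sign conditions of Theorem 5 [17]. So Sontag's halving cannot be combined with a uniform error estimate for arbitrary nodes.
2. For $d=1$, the factor $\frac12$ in Theorem 4(b) cannot be lowered for all $\sigma$. If $\sigma(t)=\frac12+\frac1\pi\arctan t$, the derivative of a nonconstant network with $k$ neurons has at most $2k-2$ zeros. Alternating data then require $k\ge(n+1)/2$.
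3. Theorem 4 fails for $\sigma=H$. The restrictions of $\mathcal N^d_n$ to $S$ then form a finite union of proper subspaces of $R^{n+1}$, so almost all data require $n+1$ neurons.

## 7. Discontinuous activation functions

By the last note, no neuron can be saved under the general hypotheses of [11]. Nevertheless, uniform convergence requires no additional one.

**Theorem 6.** *Let $\sigma$ be any nondecreasing sigmoidal function, let $f$ be continuous on $I$, and let $\varepsilon>0$. There is $h_0>0$ such that, for every set of $n+1$ nodes with $h\le h_0$, some $N\in\mathcal N^d_{n+1}$ interpolates $f$ exactly and satisfies $\|f-N\|<\varepsilon$.*

**Proof.** We shall interpolate with $n+1$ functions $H(\lambda(\mathbf x))$, where each $\lambda$ is affine and vanishes at no node, and the interpolation matrix is invertible. By *softening* we mean replacing each $H(\lambda)$ by $\sigma(A\lambda)$, with $A$ large.

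As $A\to\infty$ the interpolation matrices converge, and hence so do the outer weights of the exact interpolants. It therefore suffices to bound the error of the softened network with unchanged outer weights.

For $d=1$, take a constant and one step in each gap. Now let $d\ge2$. We may assume that $\|f\|=1$. Put $\eta=\min(\varepsilon/13,1/8)$, $\mathbf e=(1,\dots,1)$ and $\mathbf v=(1,-1,0,\dots,0)$. We call $\mathbf e\cdot\mathbf x$ the *height* of $\mathbf x$.

*An approximant with equal jumps.* The vectors $\mathbf w$ with positive coordinates and $\mathbf w\cdot\mathbf v\ne0$ form an open set. The corresponding functions $\exp(\mathbf w\cdot\mathbf x)$ span a dense subspace of $C(I)$, because the Laplace transform of a measure on $I$ is entire.

A continuous function of $\mathbf w\cdot\mathbf x$ is the sum of two such functions, one vanishing at the corner $\mathbf 0$ and the other at the corner $\mathbf e$. So $f$ is within $\eta$ of a finite sum of functions of this last kind. Approximate each of them, within $2c$, by a staircase that starts from its vanishing corner and has jumps $\pm c$, where $c>0$ is small.

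This gives neurons $\psi_j=\pm cH(\lambda_j)$, $2\le j\le m$, and no constant term. Their hyperplanes cross the open diagonal from $\mathbf 0$ to $\mathbf e$. We may suppose that they do so at distinct points, other than the centre of $I$. Add two neurons

$$\psi_0=cH(\mathbf v\cdot\mathbf x),\qquad\psi_1=-cH\big(\mathbf v\cdot\mathbf x+\theta(\mathbf e\cdot\mathbf x-d/2)\big),$$

with $\theta>0$ small. If $c$ is small enough, then

$$\Big\|f-\sum_{j=0}^m\psi_j\Big\|\le2\eta. \tag{7}$$

Moreover, (7) persists after sufficiently small translations of the hyperplanes and after softening. Indeed, at any point these operations appreciably change at most one term of each staircase, and the number of staircases does not depend on $c$.

For $j\ge1$, let $\pi(j)\in\{0,1\}$ be the index for which $\psi_j$ and $\psi_{\pi(j)}$ have opposite jumps in the direction $\mathbf v$. Thus $\pi(1)=0$. Let $\mathbf z_1$ be the centre of $I$. For $j\ge2$, let $\mathbf z_j$ be a point common to the hyperplanes $j$ and $\pi(j)$, close to where the former crosses the diagonal. For small $\theta$, the points $\mathbf z_j$ are interior to $I$ and have distinct heights, and none lies on a third hyperplane.

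These objects are now fixed, and $o(1)$ refers to $h\to0$.

*Pairs of nodes.* Translate hyperplane $0$ by $o(1)$ so that it contains no node. For $j=1,\dots,m$ in turn, take a point $\mathbf z=\mathbf z_j+o(1)$ on hyperplane $\pi(j)$. The nodes nearest to $\mathbf z\pm\sqrt h\,\mathbf v$ lie on opposite sides of this hyperplane. On the segment joining them, choose nodes $\mathbf a_j,\mathbf b_j$ on opposite sides, with no node between them. Translate hyperplane $j$ by $o(1)$ so that it separates $\mathbf a_j$ from $\mathbf b_j$ and contains no node.

Then $\mathbf a_j,\mathbf b_j\to\mathbf z_j$, and the line through them tends to the direction $\mathbf v$. For small $h$, only the hyperplanes $j$ and $\pi(j)$ separate them.

Let $\mathbf x^*$ be a node with $|f(\mathbf x^*)|=1-o(1)$. We determine $G=\sum_{j=0}^m\alpha_j\psi_j$ by the conditions

$$(f-G)(\mathbf a_j)=(f-G)(\mathbf b_j)\quad(1\le j\le m),\qquad(f-G)(\mathbf x^*)=0. \tag{8}$$

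The first $m$ equations read $\pm c(\alpha_j-\alpha_{\pi(j)})=f(\mathbf b_j)-f(\mathbf a_j)$. They determine the differences $\alpha_j-\alpha_0$, which are $o(1)$. By (7), the last equation then determines $\alpha_0$, and $|\alpha_0-1|\le3\eta$ for small $h$. So (8) is a nonsingular system, and $\|f-G\|\le6\eta$, both before and after softening.

*The remaining neurons.* For each $j$, choose a linear form close to $\mathbf e\cdot\mathbf x$ that is constant on the line through $\mathbf a_j,\mathbf b_j$ and takes that value at no node off the line. After a small generic perturbation it is injective on $S$, and $\mathbf a_j,\mathbf b_j$ are consecutive in the order it induces. Two of its level hyperplanes then enclose these two nodes and no other.

The heights of the $\mathbf z_j$ are distinct. So for small $h$, the $2m$ affine functions that define these hyperplanes are strictly ordered on $I$. They divide $I$ into layers $\{\ell>0>\ell'\}$, where $\ell>\ell'$ are consecutive. For the two outer layers we use large constants, positive or negative, as the missing function.

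Any layer with two or more nodes can be split. The affine functions strictly between $\ell'$ and $\ell$ on $I$ form an open convex set. It contains a function positive at all nodes of the layer, and another negative at all of them. Along a generic segment between two such functions, the signs at these nodes change one at a time.

Split the layers in this way, keeping the $m$ pairs intact, and merge layers without nodes with their neighbours. We obtain affine functions $\ell_1>\dots>\ell_{n-m}$ on $I$ such that each layer contains either a single node or one of the pairs.

Choose the signs in $H(\pm\ell_i)$ so that these functions vanish at $\mathbf x^*$. They form a basis of the functions on $S$ that are constant on each layer and vanish at $\mathbf x^*$. Since (8) is nonsingular, they form together with $\psi_0,\dots,\psi_m$ a system of $n+1$ neurons with invertible interpolation matrix.

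By (8), a combination of the $H(\pm\ell_i)$ interpolates $f-G$. Its values on the layers are at most $6\eta$ in modulus. At each point of $I$, at most one $\ell_i$ is close to zero. So the softened combination is uniformly close to a convex combination of two adjacent layer values. For large $A$, the total error is less than $13\eta\le\varepsilon$. □

## 8. Conclusions

For continuous nondecreasing sigmoidal functions and sufficiently dense nodes, exact interpolation and the optimal order of uniform approximation can be had together with fewer neurons than data, in any dimension. For the logistic function, the worst-case number of neurons is $n+1-\Theta(h^{-d})$. On separated nodes, slightly more than half a neuron per node is enough. Without continuity, $n+1$ neurons still give exact interpolants that converge uniformly.

We have not estimated the size of the weights, and Theorem 6 gives no rate. For separated nodes with $d\ge2$, we do not know whether the factor $\frac12$ can be lowered towards the value $1/(d+2)$ suggested by counting parameters.
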